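\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Renormalization Can Destabilize Sharpness-aware Minimization Under Heavy Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stable SAM (SSAM) rescales the descent gradient of sharpness-aware minimization (SAM) to the norm of the ascent gradient, so that larger learning rates can be used. We study how far this benefit goes for the unnormalized ascent step with radius $\rho$. Without momentum, we find the exact learning rate below which full-batch SSAM converges on all $\mu$-strongly convex, $L$-smooth losses, and it exceeds that of SAM. With heavy-ball momentum $\beta$ close enough to one, the comparison is reversed, even on quadratics. For $\rho L\le1$, the largest learning rate that is safe for full-batch SSAM on all strongly convex, $L$-smooth quadratics is $\Theta(\min\{1,(1-\beta)^2/(\rho L)^2\}/L)$. For gradient descent and SAM with the same momentum, it is $\Theta(1/L)$. The hard instance is two-dimensional, has condition number at most five, and makes the renormalization factor excite a resonance. On it, SSAM started with zero momentum diverges exponentially from an open set of points. With additive Gaussian gradient noise of any positive variance, it diverges almost surely from every point. The constant in this construction is not explicit, so we also give a concrete divergent trajectory, with nonzero initial momentum, at $\beta=0.99$.
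\end{abstract}

\section{Introduction}
Sharpness-aware minimization (SAM) trains a model with gradients taken at adversarially perturbed weights, and it often improves test accuracy \citep{foret}. In the unnormalized form of \citet{andr}, which we call SAM throughout, a step on a loss $F$ computes
\[
g_t=\nabla F(w_t),\qquad h_t=\nabla F(w_t+\rho g_t),
\]
and descends along $h_t$. The price is a shorter range of usable learning rates. On an $L$-smooth quadratic, gradient descent (GD) tolerates $\eta<2/L$, while SAM can diverge once $\eta>2/(L(1+\rho L))$ \citep{dai}.

\citet{tan} proposed a remedy called Stable SAM (SSAM). It multiplies $h_t$ by the \emph{renormalization factor} $\gamma_t=\|g_t\|/\|h_t\|$ before passing it to a base optimizer. Their analysis of strongly convex losses allows SSAM a larger learning rate than SAM. That analysis has no momentum, although their algorithm accepts any base optimizer and their image classifiers are trained with momentum. It is therefore natural to ask how large the gain can be, and whether it carries over to momentum.

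We answer both questions from the viewpoint of optimization. Our contributions are the following.
\begin{enumerate}
\item Without momentum, full-batch SSAM converges on every $\mu$-strongly convex, $L$-smooth loss if and only if
\[
\eta L<\frac{4\sqrt{(1+\rho\mu)(1+\rho L)}}{2+\rho(\mu+L)}
\]
(Theorem~\ref{thm:exact}).
\item With heavy-ball momentum $\beta$, the gain does not carry over. Let $\eta^*$ be the largest learning rate below which full-batch SSAM converges on all strongly convex, $L$-smooth quadratics. For $\rho L\le1$ we prove, with absolute constants,
\[
\eta^*L=\Theta\Big(\min\Big\{1,\frac{(1-\beta)^2}{(\rho L)^2}\Big\}\Big),
\]
while the same quantity lies in $[1,4]$ for GD and SAM. For $\rho L>1$ we determine $\eta^*$ up to a factor $O(\rho L)$. Hence $\eta^*=\Theta((1-\beta)^2)$ for every fixed $\rho$ and $L$ (Corollary~\ref{cor:main}).
\item The divergence behind this bound is robust. It occurs on a well-conditioned quadratic in the plane, with zero initial momentum, for an open set of starting points. Under additive Gaussian gradient noise it occurs almost surely from every starting point (Theorem~\ref{thm:div}). The noiseless statement persists if $\gamma_t$ is clipped at a fixed level below one or raised to a fixed positive power (Remark~\ref{rem:rules}).
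\end{enumerate}
Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:meth} describes the mechanism and gives a small example. Section~\ref{sec:theory} contains the analysis, and Section~\ref{sec:concl} lists what remains open.

\section{Related Works}\label{sec:rel}
The relevant literature has two strands.

The first concerns the dynamics of SAM. For the normalized ascent step, \citet{bartlett} described the oscillations on quadratics, and \citet{si} and \citet{adly} quantified the failure to converge with a constant radius. \citet{schl} proved generalization lower bounds for smooth convex losses. Rescaling one update to the norm of another is a form of grafting \citep{agarwal}, and \citet{chen} compared several such scalings for SAM empirically. The closest work is that of \citet{tan}, which gives sufficient conditions for SSAM without momentum and no lower bounds.

The second concerns instabilities of the heavy-ball method. Its behavior on quadratics has been known since \citet{polyak}. It can cycle on non-quadratic strongly convex losses \citep{lessard,goujaud}, even from rest \citep{hernanz}, and random curvature lowers its stability threshold \citep{andreyev}. \citet{attouch} proved convergence of damped second-order flows driven by cocoercive operators, under a condition that is the continuous analogue of $\eta L\lesssim(1-\beta)^2$. In numerical analysis, \citet{skeel} showed that varying the step size can destabilize the leapfrog method.

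In our hard instance the loss is quadratic and the instability needs no noise. The variation of the step size cannot be prescribed either, because SSAM computes it from the iterate. The main task is to show that this feedback sustains itself. To our knowledge, no convergence threshold for SSAM with momentum has been established before. We use several classical tools: convex interpolation \citep{taylor}, the circle criterion \citep{zames}, averaging \citep{sanders}, and Fourier expansions of the kind used for potential kernels of planar random walks \citep{fukai}.

\section{Methodology}\label{sec:meth}
We study SSAM with the heavy-ball method as its base optimizer:
\begin{equation}\label{eq:ssam}
w_{t+1}=w_t-\eta\gamma_th_t+\beta(w_t-w_{t-1}),\qquad 0\le\beta<1,\quad \eta,\rho>0,
\end{equation}
where $\gamma_th_t=0$ if $g_t=0$. Equivalently, $\gamma_th_t$ is added to the usual momentum buffer. An empty initial buffer means $w_{-1}=w_0$, and we then say that the method starts \emph{from rest}. Setting $\gamma_t=1$ gives SAM, and setting $\rho=0$ gives GD.

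Let $F(w)=\frac12w^\top Hw$ with $H$ positive definite. Then $h_t=(I+\rho H)g_t$, and
\begin{equation}\label{eq:quad}
g_{t+1}=(1+\beta)g_t-\beta g_{t-1}-\eta\gamma_tH(I+\rho H)g_t,\qquad \gamma_t=\frac{\|g_t\|}{\|(I+\rho H)g_t\|}.
\end{equation}
Each eigendirection of $H$ is a damped oscillator whose stiffness is proportional to $\gamma_t$. For SAM, the stiffness is constant. For SSAM, it changes whenever the gradient turns, so the oscillators modulate one another. If their frequencies are in resonance, the modulation can add more energy than the damping removes.

For a concrete case, take $\beta=0.99$ and $H=\diag(1,\lambda)$ with $1+\rho=3.15\,\lambda(1+\rho\lambda)$. With $g_t=(x_t,y_t)$ and $s_t=\eta(1+\rho)\gamma_t$, equation \eqref{eq:quad} reads
\[
x_{t+1}=(1.99-s_t)x_t-0.99x_{t-1},\qquad y_{t+1}=(1.99-s_t/3.15)y_t-0.99y_{t-1}.
\]
We seek a solution with $s_{t+3}=s_t$, $x_{t+3}=\frac{81}{80}x_t$ and $y_{t+3}=-\frac{81}{80}y_t$. Put $s_1=3.15(1.99-\frac{45}{44})$ and $s_2=3.15\cdot1.022$. Then $(y_0,y_1,y_2)=\sqrt A\,(0,1,\frac{45}{44})$ solves the second recursion for any $s_0$ and any $A>0$. With $x_0=1$, the first recursion at $t=1,2$ is a linear system for $x_1,x_2$, and at $t=0$ it determines $s_0$:
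\[
(x_1,x_2)\approx(-0.66128,-0.29108),\qquad (s_0,s_1,s_2)\approx(2.93590,3.04691,3.21930).
\]
These $s_t$ are the ones that SSAM produces exactly when
\[
1-\frac{\eta^2}{s_t^2}=\frac{By_t^2}{x_t^2+y_t^2},\qquad\text{where } B=1-\frac{(1+\rho\lambda)^2}{(1+\rho)^2}.
\]
At $t=0$ this gives $\eta=s_0$. At $t=1,2$, taking reciprocals gives a linear system for $1/B$ and $1/(AB)$, with solution $A\approx0.18238$ and $B\approx0.24307$. Finally, $\lambda=1/(3.15\sqrt{1-B})\approx0.36489$ and $\rho\approx0.25733$. All these numbers are defined exactly, and the decimals serve only to check inequalities.

On this trajectory, SSAM grows by the factor $81/80$ every three steps. Yet $\eta(1+\rho)\approx3.69<3.98=2(1+\beta)$, so GD and SAM with the same parameters converge from every state. The example has nonzero initial momentum and a large learning rate. The next section removes both features when $\beta$ is close enough to one.

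\section{Theoretical Analysis}\label{sec:theory}
\subsection{Notations and Preliminaries}
All norms are Euclidean. We recall two standard facts. If $F$ is $\mu$-strongly convex and $L$-smooth, then
\begin{equation}\label{eq:coer}
\big\langle \nabla F(v)-\nabla F(w)-\mu(v-w),\ \nabla F(v)-\nabla F(w)-L(v-w)\big\rangle\le0.
\end{equation}
Also, all solutions of $x_{t+1}=(1+\beta-s)x_t-\beta x_{t-1}$ tend to zero if and only if $0<s<2(1+\beta)$, and they then do so geometrically \citep{polyak}.

Fix $L$, $\rho$ and $\beta$. Let $\eta^*$ be the supremum of all $\bar\eta$ such that \eqref{eq:ssam} converges for every $\eta<\bar\eta$, every quadratic with $0\prec H\preceq LI$ in any dimension, and every $(w_0,w_{-1})$. By the second fact, the corresponding thresholds of GD and SAM are
\begin{equation}\label{eq:base}
\eta^*_{\rm gd}=\frac{2(1+\beta)}{L},\qquad \eta^*_{\rm sam}=\frac{2(1+\beta)}{L(1+\rho L)}.
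\end{equation}
On a one-dimensional quadratic SSAM coincides with GD, so $\eta^*\le\eta^*_{\rm gd}$.

\subsection{Learning Rate Analysis of SSAM without Momentum}
Here the threshold can be computed exactly for general strongly convex losses.

\begin{theorem}\label{thm:exact}
Let $\beta=0$ and $0<\mu<L$. Put $r_-=1+\rho\mu$, $r_+=1+\rho L$ and $c=2\sqrt{r_-r_+}/(r_-+r_+)$. Then SSAM converges to the minimizer of every $\mu$-strongly convex, $L$-smooth loss, from every starting point, if and only if $\eta<2c/L$.
\end{theorem}
\begin{proof}
By \eqref{eq:coer}, we have $\langle h_t-r_-g_t,h_t-r_+g_t\rangle\le0$. Thus
\[
(r_-+r_+)\langle g_t,h_t\rangle\ge\|h_t\|^2+r_-r_+\|g_t\|^2\ge2\sqrt{r_-r_+}\,\|g_t\|\|h_t\|.
\]
Smoothness gives $F(w_{t+1})\le F(w_t)-\eta(c-\eta L/2)\|g_t\|^2$, which proves sufficiency.

For $\eta\ge2/L$, the loss $Lw^2/2$ is a counterexample. For $2c/L\le\eta<2/L$, define
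\[
w=(0,\eta/2),\qquad g=(\sqrt{1-c^2},\,c),\qquad y=w+\rho g,\qquad h=(0,\sqrt{r_-r_+}).
\]
It suffices to find an admissible $F$ that is even in the second coordinate and has $\nabla F(w)=g$ and $\nabla F(y)=h$. SSAM then alternates between $w$ and $-w$, where the gradient has norm one.

Set $\tilde g=g-\mu w$, $\tilde h=h-\mu y$, $\tilde w=(Lw-g)/(L-\mu)$ and $\tilde y=(Ly-h)/(L-\mu)$. All four vectors have nonnegative second coordinates. Indeed, $\mu\eta/2\le r_-/r_+\le c\le L\eta/2$, and consequently $\mu y_2\le r_-c\le\sqrt{r_-r_+}\le r_+c\le Ly_2$. Moreover,
\[
(L-\mu)\langle\tilde h-\tilde g,\tilde y-\tilde w\rangle=\langle h-r_-g,r_+g-h\rangle=0.
\]
So the affine functions $v\mapsto\langle\tilde g,v-\tilde w\rangle$ and $v\mapsto\langle\tilde h,v-\tilde w\rangle$ agree at both $\tilde w$ and $\tilde y$. Let $\varphi$ be the maximum of these two functions and of their mirror images under $v_2\mapsto-v_2$. The mirror images are no larger on $\{v_2\ge0\}$, so $\tilde g\in\partial\varphi(\tilde w)$ and $\tilde h\in\partial\varphi(\tilde y)$. Now take
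\[
F(x)=\frac\mu2\|x\|^2+\min_v\Big\{\varphi(v)+\frac{L-\mu}2\|x-v\|^2\Big\}.
\]
This function is $\mu$-strongly convex, $L$-smooth and even in $x_2$. For $x=w$ and $x=y$, the minimum is attained at $\tilde w$ and $\tilde y$, which gives the required gradients.
\end{proof}

\begin{remark}
Since $c>1/r_+$, this threshold exceeds the bound $2/(Lr_+)$ that quadratics impose on SAM. As $\mu\to0$, it is of order $(1+\rho L)^{-1/2}/L$. In this limit, renormalization replaces the penalty $1+\rho L$ by its square root, and no better guarantee is possible.
\end{remark}

\subsection{Learning Rate Analysis of SSAM with Momentum}
We first give sufficient conditions for convergence on quadratics and then construct the hard instance.

\subsubsection{Convergence}
The following lemma is a form of the circle criterion. Write $\vartheta=(1-\beta)/(1+\beta)$.

\begin{lemma}\label{lem:circle}
Let $0<s_-\le s_+<2+2\beta$. Suppose that $x_{t+1}=x_t-y_t+\beta(x_t-x_{t-1})$ and $\langle y_t-s_-x_t,y_t-s_+x_t\rangle\le0$ for all $t\ge0$. If
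\begin{equation}\label{eq:freq}
(Y-s_-)(Y-s_+)+\vartheta^2Y(2+2\beta-Y)>0\quad\text{for all }Y\in[0,2+2\beta],
\end{equation}
then $x_t\to0$.
\end{lemma}
\begin{proof}
Put $s=(s_++s_-)/2$, $r=(s_+-s_-)/2$ and $e_t=y_t-sx_t$. Then $\|e_t\|\le r\|x_t\|$ and
\[
x_{t+1}-(1+\beta-s)x_t+\beta x_{t-1}=-e_t.
\]
This linear system is stable. By Parseval's identity, its $\ell^2$ gain is $1/\min_\tau|D(\tau)|$, where $D(\tau)=e^{i\tau}-(1+\beta-s)+\beta e^{-i\tau}$. For $Y=(1+\beta)(1-\cos\tau)$, the left side of \eqref{eq:freq} equals $|D(\tau)|^2-r^2$. Hence $r/\min|D|<1$. By causality,
\[
\|x\|_{\ell^2[0,T]}\le\mathrm{const}+\frac{r}{\min|D|}\|x\|_{\ell^2[0,T]}
\]
for every $T$, so $(x_t)$ is square summable.
\end{proof}

\begin{theorem}\label{thm:conv}
On every quadratic with $0\prec H\preceq LI$, SSAM converges from every state if
\[
\eta L<\max\Big\{\frac{2(1+\beta)}{1+\rho L+\vartheta^{-2}(\sqrt{1+\rho L}-1)^2},\ \frac{2(1-\beta)^2}{1+\beta}\Big\}.
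\]
\end{theorem}
\begin{proof}
We have $1/(1+\rho L)\le\gamma_t\le1$. For the first bound, apply Lemma~\ref{lem:circle} to the coordinate along an eigenvector with eigenvalue $\lambda$. Take $s_+=\eta\lambda(1+\rho\lambda)$ and $s_-=s_+/(1+\rho L)$. Only $Y\in[s_-,s_+]$ needs checking, and there
\[
\frac{(Y-s_-)(s_+-Y)}{Y}\le(\sqrt{s_+}-\sqrt{s_-})^2\le\eta L(\sqrt{1+\rho L}-1)^2<\vartheta^2\big(2+2\beta-\eta L(1+\rho L)\big).
\]
Since $Y\le\eta L(1+\rho L)$, this implies \eqref{eq:freq}.

For the second bound, apply the lemma to $x_t=w_t$ and $y_t=\eta\gamma_th_t$. We have
\[
\langle w_t,y_t\rangle=\eta\gamma_t\,g_t^\top(H^{-1}+\rho I)g_t\ge\frac{\eta\|g_t\|^2}{L}=\frac{\|y_t\|^2}{\eta L}.
\]
Fix $s_+$ strictly between $\eta L$ and $2(1-\beta)^2/(1+\beta)=2\vartheta^2(1+\beta)$. Then
\[
\langle y_t-s_-w_t,y_t-s_+w_t\rangle\le-(s_+-\eta L)\eta\|Hw_t\|^2/L+s_-s_+\|w_t\|^2,
\]
which is nonpositive when $s_->0$ is small enough. For small $s_-$, the left side of \eqref{eq:freq} is also a polynomial in $Y$ with nonnegative coefficients and a positive constant term.
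\end{proof}

\subsubsection{Divergence}
We will tune two eigenvalues so that the oscillators in \eqref{eq:quad} have frequency ratio close to $b/a$, where $a\ge6$ is even and $b=2a+1$. Their complex amplitudes will then follow an averaged flow, which we study first.

For $u\in\mathbb R^2$ let $\psi(u)=u_1^2/\|u\|^2$, with $\psi(0)=0$. Given a detuning $\Delta\in\mathbb R$, define on $\mathbb C^2$
\[
R_\tau=\diag(e^{ib\tau},e^{ia\tau}),\qquad
X(\zeta)=\Big(\frac{\psi\,\im\zeta_1+i\Delta\zeta_1/2}{a},\ \frac{\psi\,\im\zeta_2}{b}\Big),\qquad\psi=\psi(\im\zeta).
\]
The map $u\mapsto\psi(u)u$ is homogeneous of degree one and smooth away from zero, so $X$ is globally Lipschitz. Let $\Psi_s$ be the flow of
\[
\bar X(\zeta)=\frac1{2\pi}\int_0^{2\pi}R_{-\tau}X(R_\tau\zeta)\,d\tau.
\]
It commutes with $R_\tau$ and with positive scalings.

When $\zeta_1\zeta_2\ne0$, write $\zeta_j=\sqrt{E_j}\,e^{i\alpha_j/2}$ and put
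\[
W=E_1+E_2,\qquad p=E_1/W,\qquad q=1-p,\qquad \delta=\pi-a\alpha_1+b\alpha_2\pmod{2\pi}.
\]
With $U_j=1-\cos\alpha_j$ and $N=pU_1+qU_2$, we have $\psi=pU_1/N$. Let $\Av$ denote the average along the closed curve $\tau\mapsto(\alpha_1+b\tau,\alpha_2+a\tau)$. Since $a$ and $b$ are coprime, this curve is a level set of $\delta$, and it meets the zero of $N$ only when $\delta=\pi$. Hence
\[
M(p,\delta)=\Av[N\log N]
\]
is well defined, and it is smooth for $\delta\ne\pi$. This one function governs the flow.

\begin{lemma}\label{lem:red}
Along $\Psi_s$, as long as $0<p<1$ and $\delta\ne\pi$,
\[
\frac{d}{ds}\log W=M_\delta,\qquad
\dot p=P:=-(pq)^2\,\partial_p\Big(\frac{M_\delta}{pq}\Big),\qquad
\dot\delta=\Phi-\Delta,\quad\text{where }\Phi:=pqM_{pp}.
\]
\end{lemma}
\begin{proof}
In this proof, a prime denotes $d/d\tau$ along the curve. Taking real and imaginary parts of $\dot\zeta_j/\zeta_j$ gives
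\[
\frac{d}{ds}\log E_j=\frac{\Av[\psi U_j']}{ab},\qquad a\dot\alpha_1=\Delta-\Av[\psi U_1],\qquad b\dot\alpha_2=-\Av[\psi U_2].
\]
Let $Q=\Av[pU_1'\log N]$. Differentiating $M$ in $\alpha_1$ shows that $Q=-abM_\delta$. Integration by parts gives
\[
ab\,\frac{d}{ds}\log W=\Av[\psi N']=\Av[pU_1(\log N)']=-Q,
\]
which is the first equation.

Next, let $D=U_1-U_2=\partial_pN$. Then $\psi-p=pqD/N$ and $\Av[D]=\Av[D']=0$. Therefore $\dot\delta+\Delta=\Av[\psi D]=pq\Av[D^2/N]=pqM_{pp}$.

Finally, $\Av[N'\log N]=0$ implies $\Av[D'\log N]=Q/p+Q/q=Q/(pq)$. Differentiating this identity in $p$, we obtain
\[
ab\,\frac d{ds}\log\frac pq=\Av[\psi D']=pq\Av[DD'/N]=pq\,\partial_p\Big(\frac Q{pq}\Big),
\]
which is the equation for $p$.
\end{proof}

For large $a$, the function $M$ has an explicit expansion. Put $\theta=(b/a)^2$, $x=q/(q+\theta p)$, $\Pi(x)=16x^3-12x^2+x$, and
\[
m(p)=\frac{2\sqrt{pq}}{\pi(q+\theta p)^2},\qquad n(p)=\frac12\Big(\Pi(x)+\frac{\Pi(1-x)}\theta\Big),\qquad S(\delta)=\frac{\delta(\pi^2-\delta^2)}{12}.
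\]

\begin{lemma}\label{lem:exp}
As $a\to\infty$, uniformly in $p\in[0.05,0.2]$ and $\delta\in[0,2]$,
\begin{equation}\label{eq:exp}
\frac{M_\delta}{pq}=\frac{2S(\delta)}{a^4}\Big[m+\frac{mn}{a^2}\cdot\frac{7\pi^2-3\delta^2}{60}+O(a^{-3})\Big],\qquad \Phi=\Phi_0(p)+O(a^{-4}).
\end{equation}
Both expansions may be differentiated twice in $p$. The function $\Phi_0$ is smooth, does not depend on $a$, and has positive derivative on this interval.
\end{lemma}
The proof is in Appendix~\ref{app:fourier}. We now use it to trap the flow in a region where $W$ grows.

\begin{lemma}\label{lem:cone}
There exist $a$, $\Delta$, $\sigma>0$ and a cone $\mathcal C\subset\mathbb C^2\setminus\{0\}$ with the following properties.
\begin{enumerate}
\item[(a)] The cone is invariant under every $R_\tau$, and its intersection with the unit sphere is compact.
\item[(b)] For $\zeta\in\mathcal C$ and $s>0$, we have $\Psi_s(\zeta)\in\inte\mathcal C$ and $\|\Psi_s(\zeta)\|\ge e^{2\sigma s}\|\zeta\|$.
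\item[(c)] There are $u^\circ\in\mathbb R^2$ and $s_0>0$ with $\Psi_{s_0}(iu^\circ)\in\inte\mathcal C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The idea is to rewrite the system for $(p,\delta)$ as a damped particle in a potential well. Asymptotic notation refers to $a\to\infty$, so that $\theta\to4$. Primes denote derivatives of functions of one variable.

\emph{Step 1: choice of the detuning.} A calculation gives $pq\,m'/m=p+2x-\frac32$. For $\theta=4$, this equals $(6p^2-11p+1)/(2+6p)$. So for large $a$, the function $m$ has a critical point $p_*\to(11-\sqrt{97})/12\approx0.096$, and $m''(p_*)$ has a negative limit. In the limit, $x\approx0.702$ at $p_*$, so that $\Pi'(x)\approx7.8$ and $\Pi'(1-x)\approx-1.9$. Since $dx/dp<0$, the number $n'(p_*)$ has a negative limit too.

Put $B=-m(p_*)n'(p_*)/20>0$. Define $\xi$ by $m''(p_*)\xi=(7\pi^2/3-1)B$, and set
\[
p_0=p_*+\xi/a^2,\qquad\Delta=\Phi_0(p_0).
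\]
For $p=p_0+O(a^{-4})$, differentiating \eqref{eq:exp} gives
\begin{equation}\label{eq:force}
P(p,\delta)=-2(pq)^2B\,a^{-6}S(\delta)\big(\delta^2-1+o(1)\big).
\end{equation}

\emph{Step 2: the damped particle.} Work in the rectangle $|p-p_0|\le1/a$, $0\le\delta\le2$. There $\Phi_p$ is bounded above and below by positive constants. So $v=\Phi-\Delta=\dot\delta$ can replace $p$ as a coordinate, and the range $|v|\le a^{-2}$ is covered. In these coordinates,
\[
\dot v=A(v,\delta)+\Phi_\delta v,\qquad A=\Phi_pP.
\]
Define $V$ by $V(0)=0$ and $V'(\delta)=-A(0,\delta)$. Since $v=0$ implies $p=p_0+O(a^{-4})$, equation \eqref{eq:force} yields
\begin{equation}\label{eq:pot}
V'(\delta)=Ka^{-6}S(\delta)\big(\delta^2-1+o(1)\big)
\end{equation}
for a constant $K>0$.

Throughout the rectangle we have $m'=o(1)$, and therefore $P=o(a^{-4})S(\delta)$. With the coefficients on the right evaluated at $p_*$, Lemma~\ref{lem:exp} gives
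\begin{align*}
\partial_vA&=P_p+\Phi_{pp}P/\Phi_p=2pq\,a^{-4}S(\delta)\big(-pq\,m''+o(1)\big),\\
\Phi_\delta&=pq\,\partial_p^2M_\delta=2pq\,a^{-4}S(\delta)\big(pq\,m''-2m+o(1)\big).
\end{align*}
The terms in $m''$ cancel in the sum. By the mean value theorem,
\begin{equation}\label{eq:particle}
\dot\delta=v,\qquad\dot v=-V'(\delta)-f(v,\delta)\,v,\qquad f=4pq\,m\,a^{-4}S(\delta)(1+o(1)).
\end{equation}

Note that $\int_0^2S(\delta)(\delta^2-1)\,d\delta=(4\pi^2-40/3)/24>0$. By \eqref{eq:exp}, \eqref{eq:pot} and \eqref{eq:particle}, we can now fix $a$ so large that the following hold:
\begin{itemize}
\item $f>0$ and $M_\delta>0$ for $0<\delta\le2$;
\item $V'<0$ on $(0,\frac12]$, $V(2)>0$, and $|V|\le a^{-4}/8$ on $[0,2]$;
\item there is $e_1>0$ such that $V\le-e_1$ at every zero of $V'$ in $(0,2]$.
\end{itemize}
The energy $\mathcal E=v^2/2+V(\delta)$ satisfies $\dot{\mathcal E}=-fv^2\le0$. The bound on $|V|$ ensures that $|v|<a^{-2}$ whenever $\mathcal E\le a^{-4}/8$, so the trajectories below stay in the coordinate range.

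\emph{Step 3: capture.} Start at $\delta=0$ with a small velocity $v_0>0$. For $0<\delta\le\frac12$, the velocity cannot reach zero because $-V'>0$, and there is no equilibrium. So the particle reaches $\delta=\frac12$. Suppose that its energy is still nonnegative there. Then $v\ge\sqrt{-2V}$ on $[\frac14,\frac12]$, and the energy lost is at least
\[
\int_{1/4}^{1/2}\min_vf(v,\delta)\,\sqrt{-2V(\delta)}\,d\delta>0.
\]
This quantity does not depend on $v_0$, and we get a contradiction once $v_0^2/2$ is smaller. Fix such a $v_0$. At some time $s_0$ we then have $\mathcal E<-e_2$, with $0<e_2<e_1$.

\emph{Step 4: the cone.} The set $\mathcal K=\{0\le\delta\le2,\ \mathcal E\le-e_2\}$ is compact and lies in $0<\delta<2$, so it is forward invariant. A trajectory with constant energy on a time interval is an equilibrium, and there is none at level $-e_2$. Hence the flow maps $\mathcal K$ into its interior at all positive times.

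Let $\mathcal C=\{\zeta:(p,\delta)\in\mathcal K\}$ and $4\sigma=\min_{\mathcal K}M_\delta$. This gives (a), and (b) follows because $W=\|\zeta\|^2$. For (c), take $\zeta=iu^\circ$ with $u^\circ_1,u^\circ_2>0$. Then $\alpha_1=\alpha_2=\pi$, so $\delta=(a+2)\pi\equiv0$. The direction of $u^\circ$ can be chosen so that $v=v_0$, and Step 3 applies.
\end{proof}

From now on, $a$ and $\Delta$ are fixed as in Lemma~\ref{lem:cone}. The next lemma, proved in Appendix~\ref{app:avg}, links the flow to a discrete recursion.

\begin{lemma}\label{lem:avg}
For every $s_1>0$ there is $C_0$ with the following property. Let $0<k\le\omega\le1$ and $0\le\varepsilon\le1$, and suppose that
\[
\zeta_{t+1}=R_\omega\big[\zeta_t+k(X(\zeta_t)+e_t)\big],\qquad\|e_t\|\le\varepsilon\|\zeta_t\|.
\]
Then $\|\zeta_t-R_{\omega t}\Psi_{kt}(\zeta_0)\|\le C_0(\varepsilon+\omega+k/\omega)\|\zeta_0\|$ whenever $0\le kt\le s_1$.
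\end{lemma}

These lemmas give our main result.

\begin{theorem}\label{thm:div}
There are absolute constants $c,C>0$ with the following property. Put $\Lambda=\min\{L,1/\rho,1/\eta\}$, and suppose that
\begin{equation}\label{eq:hyp}
\rho\Lambda\sqrt{\eta\Lambda}\ge C(1-\beta).
\end{equation}
Then there is $H=\diag(\lambda_1,\lambda_2)$ with $0<\lambda_2<\lambda_1\le\min\{\Lambda,5\lambda_2\}$ for which the following hold.
\begin{enumerate}
\item[(i)] There are $c'>0$ and a nonempty open cone of points $w_0$ from which SSAM on $\frac12w^\top Hw$, started from rest, satisfies
\[
\|w_t\|+\|w_{t-1}\|\ge c'\exp\big(c\rho\Lambda\sqrt{\eta\Lambda}\;t\big)\|w_0\|\quad\text{for all }t\ge0.
\]
\item[(ii)] Suppose that both gradients in step $t$ are computed from the loss $\frac12w^\top Hw+z_t^\top w$, where the $z_t$ are independent $\mathcal N(0,\varsigma^2I)$ vectors and $\varsigma>0$ is arbitrary. Then $\|w_t\|+\|w_{t-1}\|\to\infty$ almost surely, from every initial state.
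\item[(iii)] With the same $\eta$, $\rho$ and $\beta$, both GD and SAM converge geometrically in setting (i) and have bounded second moments in setting (ii).
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu$ be a small absolute constant, and put $\lambda_2=\nu\Lambda$ and $C=\nu^{-3}$. In this proof, asymptotic notation refers to $\nu\to0$ and is uniform in all parameters that satisfy \eqref{eq:hyp}. In particular,
\begin{equation}\label{eq:small}
\rho\lambda_2=o(1),\qquad\eta\lambda_2=o(1),\qquad1-\beta=o\big(\rho\lambda_2\sqrt{\eta\lambda_2}\big).
\end{equation}
We will choose $\lambda_1\in[2\lambda_2,5\lambda_2]$. For any such choice, $\eta\lambda_1(1+\rho\lambda_1)<2$. So GD and SAM are stable linear recursions, which proves (iii).

\emph{Step 1: removing the damping.} Write $g_t=\beta^{t/2}u_t$, and put $\epsilon=\rho(\lambda_1-\lambda_2)/(1+\rho\lambda_2)\asymp\rho\lambda_2$. The renormalization factor is invariant under scaling of $g_t$, and
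\begin{equation}\label{eq:gam}
\gamma_t=\frac{\big(1+(2\epsilon+\epsilon^2)\psi(u_t)\big)^{-1/2}}{1+\rho\lambda_2}=\frac{1-\epsilon\psi(u_t)+o(\epsilon)}{1+\rho\lambda_2}.
\end{equation}
Define $\kappa_j$ and $\omega_j\in(0,\pi)$ by
\[
\kappa_j=\frac{\eta\lambda_j(1+\rho\lambda_j)}{\sqrt\beta\,(1+\rho\lambda_2)},\qquad2\cos\omega_j=\frac{1+\beta}{\sqrt\beta}-\kappa_j.
\]
By \eqref{eq:small}, we have $(1+\beta)/\sqrt\beta-2=O((1-\beta)^2)=o(\eta\lambda_2)$. So $\omega_j$ exists, $\omega_j=\sqrt{\eta\lambda_j}\,(1+o(1))$, and $\kappa_j/\sin\omega_j=\omega_j(1+o(1))$. Equation \eqref{eq:quad} becomes
\[
u_{j,t+1}-2\cos(\omega_j)\,u_{j,t}+u_{j,t-1}=\kappa_j\epsilon\big(\psi(u_t)+o(1)\big)u_{j,t}.
\]
Put $\zeta_{j,t}=(e^{i\omega_j}u_{j,t}-u_{j,t-1})/\sin\omega_j$. Then $u_t=\im\zeta_t$ and
\begin{equation}\label{eq:amp}
\zeta_{j,t+1}=e^{i\omega_j}\Big[\zeta_{j,t}+\epsilon\omega_j\big(\psi(u_t)+o(1)\big)\im\zeta_{j,t}\Big].
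\end{equation}

\emph{Step 2: tuning the resonance.} Let $\omega=\omega_2/a$. As $\lambda_1$ runs over $[2\lambda_2,5\lambda_2]$, the ratio $\omega_1/\omega_2$ moves continuously from $\sqrt2+o(1)$ to $\sqrt5+o(1)$. Since $2<b/a<\sqrt5$, we can choose $\lambda_1$ so that
\[
\omega_1=b\omega(1+\epsilon\Delta/2).
\]
With $k=ab\,\epsilon\omega$, equation \eqref{eq:amp} now has the form required by Lemma~\ref{lem:avg}, and $\varepsilon+\omega+k/\omega=o(1)$. Also, $k\asymp\rho\lambda_2\sqrt{\eta\lambda_2}$ and $1-\beta=o(k)$.

\emph{Step 3: growth in the cone.} Consider $y_t=\beta^{t/2}\zeta_t$. Its coordinates are
\[
y_{j,t}=\frac{e^{i\omega_j}g_{j,t}-\sqrt\beta\,g_{j,t-1}}{\sin\omega_j},
\]
so $y_t$ is the image of the state $(w_t,w_{t-1})$ under a fixed linear isomorphism. Let $T=\lceil1/k\rceil$. Then $kT\in[1,2]$ and $\beta^{T/2}=1-o(1)$.

By Lemma~\ref{lem:cone} and compactness, there is an absolute $r>0$ with the following property. For every unit vector $\zeta\in\mathcal C$ and every $s\in[1,2]$, the ball of radius $2r$ about $\Psi_s(\zeta)$ lies in $\mathcal C\cap\{\|\cdot\|\ge e^\sigma\}$. The SSAM recursion does not depend on $t$, so Lemma~\ref{lem:avg} may be applied from any starting time. For small $\nu$, it gives
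\begin{equation}\label{eq:block}
y_t\in\mathcal C\quad\Longrightarrow\quad\big\{y:\|y-y_{t+T}\|\le r\|y_t\|\big\}\subset\mathcal C\cap\big\{y:\|y\|\ge e^\sigma\|y_t\|\big\}.
\end{equation}
Each single step changes $\|y_t\|$ by a factor $1+O(k)$. Hence a trajectory that enters $\mathcal C$ grows at least like a constant times $e^{\sigma t/T}$.

\emph{Step 4: starting from rest.} If $w_{-1}=w_0$, then
\[
y_{j,0}=\frac{e^{i\omega_j}-\sqrt\beta}{\sin\omega_j}\,g_{j,0}=(i+o(1))\,g_{j,0}.
\]
Suppose that $g_0$ lies in a sufficiently narrow, fixed open cone around $u^\circ$. For small $\nu$, Lemmas~\ref{lem:cone}(c) and~\ref{lem:avg} show that $y_t\in\mathcal C$ at $t=\lceil s_0/k\rceil$. Now fix $\nu$. Since $1/T\asymp\rho\Lambda\sqrt{\eta\Lambda}$, Step 3 proves (i).

\emph{Step 5: noise.} In setting (ii), we define $y_t$ from $(w_t,w_{t-1})$ by the same linear map. The renormalized gradient is $\Gamma(Hw_t+z_t)$, where
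\[
\Gamma(g)=\frac{\|g\|}{\|(I+\rho H)g\|}(I+\rho H)g.
\]
The map $\Gamma$ is Lipschitz and surjective. So over $T$ steps, the noise displaces $y$ from the noiseless trajectory by at most $C_1\max\|z_t\|$, with $C_1$ independent of the state.

Choose $R$ so large that, with probability at least $\frac12$, this bound is at most $rRe^{\sigma j}$ in the $j$th block of $T$ steps, simultaneously for all $j\ge0$. Gaussian tails make this possible. By \eqref{eq:block} and induction, a trajectory that starts in the open set $\mathcal O=\inte\mathcal C\cap\{\|y\|>R\}$ tends to infinity on this event.

Because $\Gamma$ is surjective, two suitable noise values lead from any state to any other. The probability of reaching $\mathcal O$ in two steps is therefore positive. It is lower semicontinuous in the starting state, so it is bounded below on compact sets. Let $\mathcal A$ be the event $\|y_t\|\to\infty$, and let $\mathcal F_t$ be the history up to time $t$. We have shown that $\Pr(\mathcal A\mid\mathcal F_t)$ is bounded away from zero whenever $y_t$ lies in a given compact set. Outside $\mathcal A$, the trajectory visits some compact set infinitely often, while L\'evy's zero--one law gives $\Pr(\mathcal A\mid\mathcal F_t)\to0$ almost surely. Hence $\Pr(\mathcal A)=1$.
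\end{proof}

\begin{remark}\label{rem:rules}
\citet{tan} suggest constraining the renormalization factor as a direction for future work. Suppose that $\gamma_t$ is replaced by $\chi(\gamma_t)$, where $\chi$ is continuously differentiable on some interval $[\gamma_0,1]$ with $\gamma_0<1$, and $\chi(1)=1$, $\chi'(1)>0$. The new factor is still scale invariant. It satisfies the last expression in \eqref{eq:gam} with $\epsilon=\chi'(1)\rho(\lambda_1-\lambda_2)$ and with $\chi(1/(1+\rho\lambda_2))$ in place of $1/(1+\rho\lambda_2)$. Steps 1--4 use nothing else, so (i) holds with constants that depend on $\chi$. This covers clipping to any fixed interval $[\gamma_0,1]$ and every partial renormalization $\gamma_t^\alpha$ with $\alpha>0$.
\end{remark}

Theorems~\ref{thm:conv} and~\ref{thm:div} together locate the threshold.

\begin{corollary}\label{cor:main}
There is an absolute constant $C'$ such that, for all $\beta\in[0,1)$ and $0<\rho L\le1$,
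\[
\frac23\min\Big\{1,\frac{(1-\beta)^2}{(\rho L)^2}\Big\}\le\eta^*L\le C'\min\Big\{1,\frac{(1-\beta)^2}{(\rho L)^2}\Big\}.
\]
For $\rho L>1$, we have $(1-\beta)^2\le\eta^*L\le C'\rho L(1-\beta)^2$.
\end{corollary}
\begin{proof}
For $\rho L\le1$, the first expression in Theorem~\ref{thm:conv} is at least $2/(2+(\rho L)^2/(1-\beta)^2)$. The second expression is always at least $(1-\beta)^2$. This gives both lower bounds.

For the upper bounds, recall that $\eta^*L\le2(1+\beta)<4$, so only $\eta L<4$ matters. If $\rho L\le1$, then $\Lambda\ge L/4$, and \eqref{eq:hyp} holds once $\eta L\ge64C^2(1-\beta)^2/(\rho L)^2$. If $\rho L>1$, then $\Lambda\ge1/(4\rho)$, and \eqref{eq:hyp} holds once $\eta L\ge64C^2\rho L(1-\beta)^2$.
\end{proof}

\begin{remark}
By \eqref{eq:base}, $\eta^*/\eta^*_{\rm sam}\to0$ as $\beta\to1$ for every fixed $\rho>0$. On the hard instance, $\rho\lambda_1$ and $\eta\lambda_1$ are small, and $\gamma_t\le1/(1+\rho\lambda_2)<1$. It therefore satisfies Assumption~1 of \citet{tan}, which bounds $\gamma_t$ away from one. That assumption cannot yield a learning-rate guarantee that is uniform in the momentum.
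\end{remark}

\section{Conclusion}\label{sec:concl}
We determined exactly how far renormalization extends the learning rates of full-batch SAM on smooth, strongly convex losses without momentum. We also showed that, under heavy momentum, it shrinks them to order $(1-\beta)^2$ for each fixed radius, already on quadratics.

Several questions remain. For $\rho L>1$, our bounds differ by a factor of order $\rho L$. The constant $C$ in Theorem~\ref{thm:div} is not explicit and is presumably large, so the theorem makes no claim about the value $\beta=0.9$ used by \citet{tan}. It does not contradict their experiments, and it does not address generalization. Finally, the resonance needs $\gamma_t$ to vary within one oscillation. It would be useful to know whether a slowly updated average of $\gamma_t$ keeps the benefit of renormalization without this instability.

\appendix
\section{Fourier Expansion of the Averaged System}\label{app:fourier}
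\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $c(j_1,j_2)$ be the Fourier coefficients of $N\log N$ on the torus of $\alpha=(\alpha_1,\alpha_2)$. They are even in each index. Averaging keeps only the multiples of $(a,-b)$, so
\begin{equation}\label{eq:series}
M=c_0+2\sum_{\ell\ge1}(-1)^\ell c_\ell\cos\ell\delta,\qquad c_\ell=c(\ell a,\ell b).
\end{equation}

The only singularity of $N\log N$ is at the origin. Near it, $N=Q_2+Q_4+O(|\alpha|^6)$, where
\[
Q_2=\tfrac12(p\alpha_1^2+q\alpha_2^2),\qquad Q_4=-\tfrac1{24}(p\alpha_1^4+q\alpha_2^4).
\]
Write
\[
N\log N=(Q_2+Q_4)\log Q_2+Q_4+\mathcal R,\qquad \mathcal R=(N-Q_2-Q_4)\log Q_2+\big[N\log(N/Q_2)-Q_4\big].
\]
The derivatives of $\mathcal R$ of order $d$ in $\alpha$ are $O(|\alpha|^{6-d}\log(1/|\alpha|))$, and the same holds after any fixed number of differentiations in $p$. These bounds are integrable in the plane for $d\le7$. After multiplication by a smooth cutoff, $\mathcal R$ therefore contributes $O(|j|^{-7})$ to $c(j_1,j_2)$. Smooth terms contribute less.

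The contribution of the cut-off function $(Q_2+Q_4)\log Q_2$ is $1/(4\pi^2)$ times the distributional Fourier transform of $(Q_2+Q_4)\log Q_2$ on $\mathbb R^2$, up to a rapidly decreasing error. This is because every derivative of sufficiently high order of the discarded part is integrable.

Put $Y_1=j_1/\sqrt p$, $Y_2=j_2/\sqrt q$ and $G=Y_1^2+Y_2^2$. Away from zero, the transform of $\log Q_2$ is $-4\pi/(\sqrt{pq}\,G)$. Multiplication by $Q_2$ and by $Q_4$ corresponds to the operators
\[
-\tfrac12(\partial_{Y_1}^2+\partial_{Y_2}^2)\qquad\text{and}\qquad-\tfrac1{24}\big(p^{-1}\partial_{Y_1}^4+q^{-1}\partial_{Y_2}^4\big).
\]
With $x=Y_1^2/G$, we have
\[
(\partial_{Y_1}^2+\partial_{Y_2}^2)G^{-1}=4G^{-2},\qquad\partial_{Y_1}^4G^{-1}=24(16x^2-12x+1)G^{-3},
\]
and the same formula holds for $Y_2$ with $1-x$ in place of $x$. Using $1/(pG)=x/j_1^2$ and $1/(qG)=(1-x)/j_2^2$, we obtain for $j_1,j_2\ne0$
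\[
c(j_1,j_2)=\frac1{\pi\sqrt{pq}\,G^2}\Big[2+\frac{\Pi(x)}{j_1^2}+\frac{\Pi(1-x)}{j_2^2}\Big]+O(|j|^{-7}).
\]
At $(j_1,j_2)=(\ell a,\ell b)$, we have $x=q/(q+\theta p)$, and this becomes
\begin{equation}\label{eq:cl}
\frac{c_\ell}{pq}=\frac m{(\ell a)^4}+\frac{mn}{(\ell a)^6}+O\big((\ell a)^{-7}\big).
\end{equation}
The estimate is uniform for $p\in[0.05,0.2]$ and may be differentiated in $p$ any fixed number of times.

Differentiate \eqref{eq:series} in $\delta$, insert \eqref{eq:cl}, and use the identities
\[
\sum_{\ell\ge1}\frac{(-1)^{\ell-1}\sin\ell\delta}{\ell^3}=S(\delta),\qquad
\sum_{\ell\ge1}\frac{(-1)^{\ell-1}\sin\ell\delta}{\ell^5}=S(\delta)\,\frac{7\pi^2-3\delta^2}{60}.
\]
On $[0,2]$ we have $|\sin\ell\delta|\le\ell\delta\le3\ell S(\delta)$, so the error terms sum to $O(a^{-7})S(\delta)$. This proves the first expansion in \eqref{eq:exp}.

The second follows from \eqref{eq:series} and \eqref{eq:cl} with $\Phi_0=pq\,c_0''$. Let $\mathbb E$ denote the average over the whole torus. Since $N(qU_1+pU_2)=pq(U_1-U_2)^2+U_1U_2$,
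\[
\Phi_0=pq\,\mathbb E\big[(U_1-U_2)^2/N\big]=1-\mathbb E[U_1U_2/N].
\]
The last expectation is smooth and strictly convex in $p\in(0,1)$, and it is symmetric about $\frac12$. Hence $\Phi_0'>0$ on $(0,\frac12)$.
\end{proof}

\section{Averaging of the Discrete Recursion}\label{app:avg}
\begin{proof}[Proof of Lemma~\ref{lem:avg}]
By homogeneity, assume that $\|\zeta_0\|=1$. Put $Z_t=R_{-\omega t}\zeta_t$, $X_\tau=R_{-\tau}\circ X\circ R_\tau$ and $Y_t=\Psi_{kt}(\zeta_0)$. Both $Z_t$ and $Y_t$ are bounded for $kt\le s_1$, and
\[
Z_t=\zeta_0+k\sum_{j<t}X_{\omega j}(Z_j)+O(\varepsilon),\qquad Y_t=\zeta_0+k\sum_{j<t}\bar X(Y_j)+O(k).
\]
Split the sum $k\sum_{j<t}[X_{\omega j}(Y_j)-\bar X(Y_j)]$ into blocks of $\lfloor2\pi/\omega\rfloor$ terms. Within a block, $Y_j$ moves by $O(k/\omega)$. For fixed $Y$, the map $\tau\mapsto X_\tau(Y)$ is Lipschitz and $2\pi$-periodic, so its average over a block is $\bar X(Y)+O(\omega)$. The last incomplete block contributes $O(k/\omega)$. The whole sum is therefore $O(\omega+k/\omega)$. Since $X_\tau$ is Lipschitz uniformly in $\tau$,
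\[
\|Z_t-Y_t\|\le O(\varepsilon+\omega+k/\omega)+O(k)\sum_{j<t}\|Z_j-Y_j\|.
\]
The discrete Gronwall inequality gives the claim.
\end{proof}

\end{document}
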